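# Non-Ground Clause Learning over a Fixed Set of Ground Atoms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Instantiation-based SMT solving is complete for first-order logic only if it keeps generating ground atoms. We show that non-ground clause learning removes this requirement. We study the calculus ICLF of Briefs and Weidenbach over a finite one-sorted signature without nullary predicates, extended by uninterpreted constants. From a clause set, we compute in advance a set of ground atoms of linear size. Modulo any theory with equality, ICLF polynomially simulates resolution with theory lemmas without leaving this set. It is therefore refutationally complete for first-order logic with equality over these atoms. Without theories, refutability over two fixed atoms is already undecidable, while it is decidable over one. The features that make this possible cannot be dropped. The size of the required atoms has no computable bound if instances are never deleted, or if theory lemmas are ground. The same holds for the strategy that learns only clauses that are non-redundant with respect to the whole clause set, provided that only subsumed clauses are deleted.

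## 1. Introduction

An SMT solver usually refutes quantified clauses by finding an unsatisfiable set of their ground instances. For certain decidable fragments, a sufficient set of instances can be computed beforehand [5, 12]. In general, this is impossible, and complete methods such as enumerative instantiation [11] let the ground problem grow without a computable bound.

Briefs and Weidenbach [3] recently proposed the calculus ICLF. It performs a CDCL(T) search on a set $G$ of ground instances of a clause set $N$, using the atoms in a set $\Theta$. Conflicts are analyzed on the non-ground originals, and theory lemmas may be non-ground as well. One motivation is the exponential gap between ground and non-ground resolution [6]. Their completeness proof still instantiates an entire unsatisfiable set [3, Corollary 16], and their simulation of resolution introduces the atoms of each inference it simulates [3, Remark 22]. They leave the choice of instances and of non-ground theory explanations as the main challenges. This raises the question of how much ground material ICLF needs at all.

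Consider the clause
$$f(x_0)\not\approx x_1\lor f(x_1)\not\approx x_2\lor\dots\lor f(x_{n-1})\not\approx x_n .$$
It is unsatisfiable modulo equality, but all its instances by terms of depth less than $n$ hold in the term algebra. Now map $x_n$ to $f(c)$ and all other variables to $c$. For $n\geq2$, the instance is $f(c)\not\approx c\lor f(c)\not\approx f(c)$. Deciding $f(c)\approx c$ propagates $f(c)\not\approx f(c)$, which conflicts with the lemma $v\approx v$. Non-ground resolution removes the last literal of the original clause, so ICLF learns the same chain with length $n-1$. After the instances are deleted, this can be repeated. Two atoms suffice for every $n$.

We prove that this example is universal. Under the assumptions on the signature stated above, every clause set $N$ has a set of atoms $\mathcal A_N$ of linear size over which ICLF polynomially simulates resolution modulo any theory with equality [Theorem 7]. The input is not preprocessed, and one instance of each input clause is enough. Thus the completeness result of [3] holds with $\Theta$ bounded from the start [Corollary 8]. The runs propagate exhaustively on $G$ before each decision. For pure equality, they also make decisions only on theory-consistent trails.

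Without theories, there is an undecidable class of Horn clause sets whose unsatisfiable members are refuted by repeating one ground conflict over two atoms [Theorem 10]. Two is the least number of atoms for which refutability is undecidable [Corollary 11].

Our lower bounds show what these results depend on. Without instance deletion, or with ground theory lemmas only, the linear bound turns into one that exceeds every computable function [Theorem 15]. The same happens under the first-order aware strategy of [3], as long as only subsumed clauses are deleted. Without theories, this strategy can need a non-computable number of atoms where two suffice otherwise [Theorem 16]. Measured in ground atoms, this is the price of the strategy that strengthens non-redundancy from $G$ to $N$.

Section 2 recalls ICLF. Section 3 constructs the refutations. Section 4 proves the lower bounds and ends with a discussion of related techniques.

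## 2. Preliminaries

Let $\Sigma$ be a finite one-sorted signature with function symbols $\Omega$ and predicate symbols $\Pi$. We assume that $\Omega$ contains a constant and that all predicates have positive arity. A *theory* $\mathcal T$ is a non-empty class of $\Sigma$-algebras. The *free theory* contains all of them. In a *theory with equality*, a predicate ${\approx}\in\Pi$ is always interpreted as the identity, and $\mathrm{EQ}$ is the largest such theory. As in [3, Remark 22], runs may use *auxiliary constants* outside $\Sigma$. The theory leaves them uninterpreted.

Clauses are sets of literals, and $\lor$ denotes union. Input clause sets are finite and do not contain the empty clause $\bot$. We write $|C|$ for the number of literals of $C$, $\|N\|$ for the number of symbols in $N$, and $\|\Sigma\|$ for the number of symbols of $\Sigma$ plus the sum of their arities. The complement of a literal $L$ is $\overline L$, and $\mathrm{gnd}(N)$ is the set of ground instances of $N$. Constants and variables have depth $0$. Most general unifiers are idempotent and introduce no variables. Consequently,
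$$\mu\rho=\rho\quad\text{whenever $\mu$ is an mgu of literals that $\rho$ unifies.}\tag{1}$$

A *closure* $C\cdot\sigma$ is a clause with a grounding substitution. An ICLF state $(\Theta;\Gamma;N;G;k;D\cdot\tau)$ consists of a set of ground atoms, a trail of ground literals, a clause set, a set of closures, the number of decisions, and a conflict closure, which is $\top$ outside conflict analysis. A run on $N$ starts in $(\emptyset;\varepsilon;N;\emptyset;0;\top)$. The words true, false and undefined refer to the trail and are meant propositionally. All atoms of the trail and of the instances in $G$ belong to $\Theta$. We summarize the rules of [3].

- **Instantiate** adds $C\cdot\sigma$ with $C\in N$ to $G$, and the atoms of $C\sigma$ to $\Theta$. The instance must be new to $G$. It must not be false, unless it only becomes false through a propagated literal at the end of the trail.
- **InstanceDel** removes from $G$ a closure that is not a reason on the trail. **ClauseDel** removes a clause without a closure in $G$ if this does not affect $\mathcal T$-satisfiability. **AtomDel** removes an unused atom.
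- **$\mathcal T$-Atom** adds a ground atom to $\Theta$. **$\mathcal T$-Learn** adds a $\mathcal T$-valid clause to $N$.
- **Decide** appends an undefined literal over $\Theta$ to the trail. **Restart** cuts the trail back to any prefix.
- **Propagate** appends an undefined literal $L\in C\sigma$ with reason $C\cdot\sigma\in G$ if the rest of $C\sigma$ is false.
- **$\mathcal T$-Propagate** appends an undefined literal over $\Theta$ that the trail $\mathcal T$-entails. **Explain** gives it a $\mathcal T$-valid reason whose other ground literals are false earlier on the trail.
- **Conflict** starts conflict analysis with a false closure from $G$. **$\mathcal T$-Conflict** does so with a false closure of a $\mathcal T$-valid clause.
- **Factorize** unifies two literals of the conflict clause that have the same ground instance.
- **Resolve** selects a literal of the conflict clause with ground instance $\overline L$, where $L$ has a reason $C\cdot\sigma$. It resolves this literal against all literals of $C$ with ground instance $L$, using an mgu after renaming apart.
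- Three backtrack rules end the analysis and *learn* $D\cdot\tau$, adding $D$ to $N$ and $D\cdot\tau$ to $G$. Our constructions use **BacktrackClassic**. If $\Gamma_1$ is the prefix before some decision, and $D\tau=D'\lor L$ with $D'$ false and $L$ undefined in $\Gamma_1$, it produces the trail $\Gamma_1L$.

The $\mathcal T$-valid clauses used by $\mathcal T$-Learn, Explain and $\mathcal T$-Conflict are the *theory lemmas* of the run. A *refutation* is a run that reaches the conflict closure $\bot$. Only $\mathcal T$-unsatisfiable sets have refutations [3, Theorem 6].

A run is *reasonable* [3, Definition 2] under three conditions. Conflict has priority over Decide, Propagate, $\mathcal T$-Propagate and $\mathcal T$-Conflict. No decision makes an instance in $G$ false. After Conflict, the last trail literal is resolved away before backtracking.

A reasonable run is *first-order aware* [3, Definition 17] under two further conditions. No instance of the current clause set is ever false in a proper trail prefix or in a trail that ends with a decision. Instantiating a false instance has priority over $\mathcal T$-Conflict.

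**Definition 1 (Atoms of a Run).** The *atoms of a run* are those that belong to $\Theta$ in at least one of its states. A run is *within* $\mathcal A$ if all its atoms lie in $\mathcal A$. It is *eager* if it is reasonable and never applies Decide while Propagate is applicable. It is *theory-checked* if it applies Decide only to $\mathcal T$-satisfiable trails.

Atoms are counted over the whole run, so AtomDel does not help a run to stay within $\mathcal A$.

**Definition 2 ($\mathcal T$-Resolution).** A *$\mathcal T$-resolution refutation* of $N$ is a sequence $C_1,\dots,C_m=\bot$ of $\Sigma$-clauses. Each $C_i$ is in $N$, or is $\mathcal T$-valid, or is *inferred*, which means that
$$C_j\sigma\subseteq C_i\lor K\quad\text{and}\quad C_{j'}\sigma'\subseteq C_i\lor\overline K$$
for some $j,j'<i$, substitutions $\sigma,\sigma'$ and a *pivot* literal $K$. The size of a line is the number of literals, of predicate argument positions, and of distinct non-variable subterms in $C_i$, or in $C_i\lor K$ if the line is inferred. The size of the refutation is the sum over its lines.

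Resolution, factoring and instantiation are single inferences. A paramodulation step takes two inferences with a valid clause $l\not\approx r\lor\overline{L[l]}\lor L[r]$.

## 3. The Construction

We store terms in learned clauses, as graphs whose nodes are variables. Each inference is then grounded by a substitution that identifies almost all of these variables. The ground search only needs to tell the pivot apart from the other literals.

Each construction below fixes a literal $g$, the *guard*. It provides a common last decision for the two premises of an inference. A clause $D$ *covers* a clause $F$ if $g\in D\rho\subseteq F$ for some substitution $\rho$. By composing substitutions, we obtain:
$$\text{if $D$ covers $F$, $\;g\pi=g$ and $F\pi\subseteq F'$, then $D$ covers $F'$.}\tag{2}$$

The following lemma performs one inference. Its sequence of rules follows [3, Remark 22], but the grounding no longer has to keep different atoms apart.

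**Lemma 3 (Round).** Consider a state $(\Theta;M;N;\emptyset;k;\top)$ whose trail $M$ consists of decisions. Let $F$ be a clause with $g\in F$, let $K$ be a literal, and let $\chi$ be grounding for $F\lor K$ such that

1. $g\chi$ and $K\chi$ are undefined in $M$ and have different atoms, and
2. every literal of $F\chi$ other than $g\chi$ is false in $M$.

Let $D_1,D_2\in N$ cover $F\lor K$ and $F\lor\overline K$, respectively. Then one of them covers $F$, or an eager sequence of $O(|D_1|+|D_2|)$ rule applications reaches $(\Theta';M;N\cup\{D\};\emptyset;k;\top)$, where $D$ covers $F$ and $|D|\leq|F|$. The sequence adds at most the atoms of $g\chi$ and $K\chi$ to $\Theta$. It makes one decision, on the trail $M$.

*Proof.* By the two conditions, the atom of $K\chi$ does not occur in $F\chi$. Assume that neither clause covers $F$. After renaming them apart, there is a substitution $\rho$ with
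$$D_1\rho=E_1\lor K,\qquad D_2\rho=E_2\lor\overline K,\qquad g\in E_1\cap E_2,\qquad E_1\cup E_2\subseteq F .$$
Let $\tau=\rho\chi$, and instantiate $D_1\cdot\tau$ and $D_2\cdot\tau$. The two instances differ, and each has two undefined literals. Hence neither Propagate nor Conflict is applicable. Decide $\overline{g\chi}$, which makes neither instance false. Propagate $K\chi$ from $D_1\cdot\tau$ and apply Conflict to $D_2\cdot\tau$.

Factorize the literals that $\rho$ maps to $\overline K$ into a single literal, and apply Resolve to it. The literals of $D_1$ with ground instance $K\chi$ are exactly those that $\rho$ maps to $K$. Then factorize as long as two literals have the same image under $\rho$. All unification problems in these steps are solved by $\rho$. By (1), the resulting closure $D\cdot\tau$ satisfies $D\rho=E_1\lor E_2$. Thus $D$ covers $F$, and $|D|\leq|F|$ because $\rho$ is injective on the literals of $D$.

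The last trail literal has been resolved away. Moreover, $D\tau$ consists of $g\chi$ and literals that are false in $M$. So BacktrackClassic learns $D\cdot\tau$ and yields the trail $M$ followed by $g\chi$. Restart to $M$ and delete the three closures in $G$. Only Factorize was applied more than a constant number of times, and each application removed a literal. ∎

From here through Remark 9, $\mathcal T$ is a theory with equality. We represent terms by flattening, in the tradition of Brand [2].

**Definition 4 (Flat Form).** Let $x_t=t$ if the term $t$ is a variable, and let $x_t$ be a new variable otherwise. Take further new variables $z$, $z'$, and $y_{L,j}$ for each literal $L$ and argument position $j$. The guard is $g=(z\not\approx z')$.

The *definition* of a term $t=f(t_1,\dots,t_r)$, $r\geq0$, is the literal
$$\delta_t=\big(f(x_{t_1},\dots,x_{t_r})\not\approx x_t\big).$$
A literal $L=\pm P(t_1,\dots,t_r)$ has the *core* $L^\circ=\pm P(y_{L,1},\dots,y_{L,r})$ and the *links* $x_{t_j}\not\approx y_{L,j}$ for $1\leq j\leq r$.

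The *flat form* $C^\flat$ of a clause $C$ consists of $g$, the definitions of all non-variable subterms of $C$, and the cores and links of all literals of $C$.

In particular, $\bot^\flat=\{g\}$ and $(C\lor C')^\flat=C^\flat\lor C'^\flat$.

**Lemma 5.**

1. For every literal $L$, the clause $\overline L\lor L^\flat$ is $\mathcal T$-valid.
2. $C^\flat$ is $\mathcal T$-valid if and only if $C$ is.
3. If $D$ covers $C^\flat$ and $C\sigma\subseteq C'$, then $D$ covers $C'^\flat$.

*Proof.* An assignment that falsifies all definitions and links gives each $x_t$ the value of $t$, and each $y_{L,j}$ the value of the $j$-th argument of $L$. It therefore gives $L$ and $L^\circ$ the same truth value. Conversely, every assignment to the variables of $C$ extends to one that falsifies the definitions, the links and $g$. This proves the first two claims. For the third, apply (2) to the substitution $x_t\mapsto x_{t\sigma}$, $y_{L,j}\mapsto y_{L\sigma,j}$. ∎

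Non-ground theory lemmas allow ICLF to flatten its own input. For each input clause $C$, fix an injective map $\gamma_C$ from the variables of $C\lor C^\flat$ to auxiliary constants. Let $\mathcal A_C$ be the set of atoms of $(C\lor C^\flat)\gamma_C$.

**Lemma 6 (Flattening the Input).** Let $C\in N$ be an input clause that is not $\mathcal T$-valid. From $(\Theta;\varepsilon;N;\emptyset;0;\top)$, an eager and theory-checked sequence of $O(\|C\|)$ rule applications derives $\bot$ or reaches $(\Theta\cup\mathcal A_C;\varepsilon;N\cup\{D\};\emptyset;0;\top)$, where $D$ covers $C^\flat$ and $|D|\leq|C^\flat|$. It adds only atoms of $\mathcal A_C$ and applies Instantiate once.

*Proof.* Write $C=L_1\lor\dots\lor L_n$ and $\gamma=\gamma_C$. As $C$ is not a tautology, the literals of $C\lor C^\flat$ have pairwise different atoms. This remains so under $\gamma$.

Instantiate $C\cdot\gamma$ and add the rest of $\mathcal A_C$ by $\mathcal T$-Atom. If $n=1$, propagate $L_1\gamma$. If in this case $\overline{L_1}$ is $\mathcal T$-valid, then $\mathcal T$-Conflict and Resolve derive $\bot$, and we stop.

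Decide the complements of all literals of $C^\flat\gamma$, ending with the complement of $L_n^\circ\gamma$. No atom of $C\gamma$ is affected, so these decisions are eager. They are also theory-checked. For $n>1$, this holds because $C^\flat$ is not $\mathcal T$-valid. For $n=1$, some algebra in $\mathcal T$ and some assignment satisfy $L_1$. Extending the assignment as in Lemma 5 satisfies the trail before the last decision.

For $i=1,\dots,n-1$, apply $\mathcal T$-Propagate to $\overline{L_i}\gamma$ and explain it by $(\overline{L_i}\lor L_i^\flat)\cdot\gamma$. If $n>1$, propagate $L_n\gamma$ from $C\cdot\gamma$. The only instance in $G$ is now true, so we may apply $\mathcal T$-Conflict with $(\overline{L_n}\lor L_n^\flat)\cdot\gamma$. Resolve once with each of the $n$ propagated literals, from right to left, and factorize exhaustively.

Let $\rho$ undo the renaming apart of these $n+1$ clauses. Since $\gamma$ keeps different literals apart, $\rho$ solves all unification problems that arise. By (1), the final conflict clause $D$ satisfies $D\rho=L_1^\flat\lor\dots\lor L_n^\flat=C^\flat$, and $\rho$ is injective on its literals. Apply BacktrackClassic at the last decision, restart to $\varepsilon$, and delete both closures. ∎

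The rest of the refutation takes place on top of one fixed trail. Let $c_0,c_1,c_2,c_3$ be auxiliary constants. The trail $M$ consists of the decisions
$$f(c_0,\dots,c_0)\approx c_0,\qquad P(c_2,\dots,c_2),\qquad\neg P(c_1,c_2,\dots,c_2),\qquad c_0\approx c_2,\qquad c_0\approx c_3$$
for all $f\in\Omega$ and all $P\in\Pi$, including $\approx$. The *pivot atoms* are
$$P(c_3,\dots,c_3),\qquad c_0\approx c_0,\qquad f(c_0,\dots,c_0)\approx f(c_0,\dots,c_0).$$
Let $\mathcal A_\Sigma$ consist of the atoms of $M$, the pivot atoms and $c_0\approx c_1$. These $2|\Omega|+3|\Pi|+4$ atoms are pairwise different. Finally, let
$$\mathcal A_N=\mathcal A_\Sigma\cup\bigcup_{C\in N}\mathcal A_C .$$
This set has $O(\|\Sigma\|+\|N\|)$ symbols, is computable in polynomial time, and does not depend on $\mathcal T$.

**Theorem 7 (Simulation over Fixed Atoms).** Let $\mathcal T$ be a theory with equality, and let $N$ have a $\mathcal T$-resolution refutation of size $s$. Then $N$ has an eager ICLF refutation within $\mathcal A_N$ with $O(\|\Sigma\|+\|N\|+s^2)$ rule applications.

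In this run, $G$ never contains more than three closures. Apart from at most one instance per input clause, only learned clauses and theory lemmas are instantiated. If $\mathcal T=\mathrm{EQ}$, the run is theory-checked.

*Proof.* Let $C_1,\dots,C_m$ be the given refutation. Apply Lemma 6 once to each input clause that occurs in it and is not $\mathcal T$-valid. If this derives $\bot$, we are done. Otherwise, add the clause $v\approx v\lor g$ by $\mathcal T$-Learn, and build $M$ by $\mathcal T$-Atom and Decide. Here and below, $\mathcal T$-Learn is skipped if the clause is already present.

Take new variables $p_1,p_2,\dots$ for the arguments of pivots. All rounds use the grounding $\chi$ with
$$x_t\mapsto c_0,\qquad z\mapsto c_0,\qquad z'\mapsto c_1,\qquad p_j\mapsto c_3,\qquad
y_{L,j}\mapsto\begin{cases}c_1&\text{if $L$ is positive and $j=1$,}\\ c_2&\text{otherwise.}\end{cases}$$
Then $g\chi$ is $c_0\not\approx c_1$. Every definition and every core is mapped to a literal that is false in $M$. Every link, and every literal $x_t\not\approx p_j$, is mapped to $g\chi$ or to a literal that is false in $M$. Hence the two conditions of Lemma 3 hold whenever $F$ consists of $g$ and such literals and the atom of $K\chi$ is a pivot atom.

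For $i=1,\dots,m$, we obtain a clause that covers $C_i^\flat$. If $C_i$ is $\mathcal T$-valid, add $C_i^\flat$ by $\mathcal T$-Learn. If $C_i$ is any other input clause, a cover has already been learned.

Now let $C_i$ be inferred with pivot $K=\pm P(t_1,\dots,t_r)$. By Lemma 5, we have covers of $(C_i\lor K)^\flat$ and $(C_i\lor\overline K)^\flat$. If $K$ or $\overline K$ belongs to $C_i$, one of them covers $C_i^\flat$. Otherwise, rename both $y_{K,j}$ and $y_{\overline K,j}$ to $p_j$. The two flat forms become $F\lor P(p_1,\dots,p_r)$ and $F\lor\neg P(p_1,\dots,p_r)$, in some order, where
$$F=C_i^\flat\lor\bigvee_{j=1}^r x_{t_j}\not\approx p_j\lor\bigvee_{u\in U}\delta_u$$
and $U$ is the set of non-variable subterms of $K$ that do not occur in $C_i$. By (2) and Lemma 3, we obtain a cover of $F$.

Next, we remove the literals of $F\setminus C_i^\flat$ one at a time. We begin with the literals $x_{t_j}\not\approx p_j$ and continue with the $\delta_u$, taking larger terms $u$ first. At each step, the clause has the form $F'\lor t\not\approx w$, where the variable $w$ occurs neither in $F'$ nor in $t$. This is clear for $w=p_j$. For $w=x_u$, note that $x_u$ does not occur in $C_i^\flat$. Outside $\delta_u$, it can only occur in the literals $x_{t_j}\not\approx p_j$ and in definitions of larger terms of $U$, all of which are gone.

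By (2) with $\{w\mapsto t\}$, the current cover also covers $F'\lor t\not\approx t$. The clause $v\approx v\lor g$ covers $F'\lor t\approx t$. Since $t\chi$ is $c_0$ or of the form $f(c_0,\dots,c_0)$, the atom $(t\approx t)\chi$ is a pivot atom. Lemma 3 yields a cover of $F'$. After the last removal, we have a cover of $C_i^\flat$.

In the end, some clause $D$ satisfies $D\rho=\{g\}$. Instantiate it by $\rho\{z\mapsto c_0,z'\mapsto c_0\}$ and propagate $c_0\not\approx c_0$. Then $\mathcal T$-Conflict with $(v\approx v)\cdot\{v\mapsto c_0\}$ and Resolve derive $\bot$.

An inferred line takes at most $1+r+|U|$ rounds, so there are at most $s$ rounds. Every cover has at most $s+1$ literals. This gives the bound on the length. The claims about atoms and instances can be read off the construction.

For $\mathcal T=\mathrm{EQ}$, it remains to satisfy $M$. Take the domain $\{0,1\}$. Interpret $c_1$ as $1$, interpret $c_0,c_2,c_3$ as $0$, and let all functions in $\Omega$ be constantly $0$. Let each predicate other than $\approx$ hold exactly if its first argument is $0$. ∎

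**Corollary 8 (Completeness over Fixed Atoms).** Let $\mathcal T$ be a theory with equality. If some finite $S\subseteq\mathrm{gnd}(N)$ is $\mathcal T$-unsatisfiable, then $N$ has an eager refutation within $\mathcal A_N$. In particular, $N$ is $\mathrm{EQ}$-unsatisfiable if and only if it has an eager, theory-checked refutation modulo $\mathrm{EQ}$ within $\mathcal A_N$.

*Proof.* For each propositional model of $S$ over the atoms of $S$, the clause that negates this model is $\mathcal T$-valid. Together with these clauses, $S$ has a propositional resolution refutation. So Theorem 7 applies. The second claim follows by Herbrand's theorem and soundness. ∎

**Remark 9 (Several Sorts).** If there are several sorts, each with its own equality, take $c_0,\dots,c_3$ and the reflexivity lemma once per sort. Add $c_0\approx c_1$ to $M$ for all sorts except that of the guard. The proof of Theorem 7 then goes through, except that the run need not be theory-checked.

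We now turn to the free theory, where even a constant number of atoms can be enough. Let $a$ be a constant, $f$ a binary function symbol and $R$ a predicate of arity four. Put
$$b=f(a,a),\qquad A=R(a,a,a,a),\qquad B=R(b,a,a,a).$$

Let $H$ be a set of Horn clauses over $a$, $f$ and one unary predicate $P$. We adapt the flat form as follows. Let $x_t=t$ if $t$ is a variable or $a$, and let $x_t$ be a new variable otherwise. For $t=f(t_1,t_2)$, and for $L=\pm P(u)$ with a new variable $y_L$, put
$$\delta_t=\neg R(x_t,x_{t_1},x_{t_2},a),\qquad L^\circ=\pm R(y_L,x_u,a,x_b),\qquad g=\delta_b .$$
The clause $C^\natural$ consists of $g$, the literals $\delta_t$ for the compound subterms $t$ of $C$, and the literals $L^\circ$ for $L\in C$. As in Lemma 5, $C^\natural$ covers $(C\sigma)^\natural$ for every $\sigma$. With the unit clause $T=R(f(v_1,v_2),v_1,v_2,a)$, define the Horn clause set
$$H^\natural=\{C^\natural\mid C\in H\}\cup\{T,\;T\lor g\}.$$

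**Theorem 10 (Two Atoms).** Let $\mathcal T$ be the free theory. If $H$ is satisfiable, then so is $H^\natural$. Otherwise, $H^\natural$ has an eager refutation within $\{A,B\}$. In every conflict of this refutation except the last, the ground instances are $\neg A\lor B$ and $\neg A\lor\neg B$, the trail is the decision $A$ followed by the propagation $B$, and the learned ground clause is $\neg A$.

*Proof.* Let $I$ be a Herbrand model of $H$. On ground terms, let $R(t_1,t_2,t_3,t_4)$ hold exactly if either $t_4=a$ and $t_1=f(t_2,t_3)$, or $t_4\neq a$ and $P(t_2)\in I$. Then $T$ holds. An assignment that falsifies $g$ and the literals $\delta_t$ of $C^\natural$ gives each $x_t$ the value of $t$. In particular, it gives $x_b$ the value $b\neq a$. So it gives $L^\circ$ the truth value of $L$, and $C^\natural$ holds.

Now let $H$ be unsatisfiable. By Herbrand's theorem and the completeness of SLD resolution, there are negative ground clauses $E_0,\dots,E_m=\bot$ with the following properties. The clause $E_0$ is in $\mathrm{gnd}(H)$. For each $i<m$, there is a clause $P(t_i)\lor E_i'\in\mathrm{gnd}(H)$ such that $E_i'\subseteq E_{i+1}$ and $E_i\subseteq E_{i+1}\lor\neg P(t_i)$.

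Let $\Delta$ consist of $g$ and the literals $\delta_t$ for all compound subterms $t$ of these clauses. Put $F_i=\Delta\cup\{L^\circ\mid L\in E_i\}$. Let $p$ be a new variable, and let $\chi$ map $p$ to $b$ and all other variables to $a$. Every literal of $F_i$ is mapped to $g\chi=\neg A$. So Lemma 3 applies with the empty trail to every subclause of $F_i$ that contains $g$ and every pivot that is mapped to $B$. The resulting rounds have the stated form.

An input clause covers $F_0$. Suppose that $F_i$ is covered, and let $K=R(p,x_{t_i},a,x_b)$. Renaming $y_{\neg P(t_i)}$ to $p$ maps $F_i$ into $F_{i+1}\lor\overline K$. Renaming $y_{P(t_i)}$ to $p$ maps $(P(t_i)\lor E_i')^\natural$, which an input clause covers, into $F_{i+1}\lor K$. As $K\chi=B$, we obtain a cover of $F_{i+1}$ from (2) and Lemma 3.

Thus $F_m=\Delta$ is covered. Remove the literals $\delta_t$ with $t\neq b$, taking larger terms first. When $t=f(t_1,t_2)$ is treated, the clause has the form $F'\lor\delta_t$, and $x_t$ does not occur in $F'$. Substituting $f(x_{t_1},x_{t_2})$ for $x_t$ turns it into $F'\lor\overline K$ with $K=R(f(x_{t_1},x_{t_2}),x_{t_1},x_{t_2},a)$. Again $K\chi=B$, and $T\lor g$ covers $F'\lor K$. Lemma 3 yields a cover of $F'$.

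Finally, some clause covers $\{g\}$ and therefore has the ground instance $\neg B$. Instantiate it accordingly, and instantiate $T$ to $B$. Propagating $\neg B$, followed by Conflict and Resolve, derives $\bot$. ∎

**Corollary 11 (Threshold for Decidability).** In the free theory, it is undecidable whether a Horn clause set over $a,f,R$ has a reasonable refutation within $\{A,B\}$. It is decidable whether an arbitrary clause set has a reasonable refutation within a given single atom.

*Proof.* We reduce from Post's correspondence problem [9]. For a binary word $w$, let $w(t)$ be the term obtained by nesting the contexts $f(a,\cdot)$ and $f(b,\cdot)$ around $t$ according to the letters of $w$. Let $H$ contain $\neg P(f(x,x))$ and, for each given pair $(u,v)$, the clauses
$$P(f(u(a),v(a)))\qquad\text{and}\qquad\neg P(f(x,y))\lor P(f(u(x),v(y))).$$
Then $H$ is unsatisfiable exactly if the instance has a solution. Theorem 10 and soundness give the first claim.

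In the free theory, $\mathcal T$-Propagate and $\mathcal T$-Conflict are never applicable. $\mathcal T$-Learn only adds tautologies, whose instances neither propagate nor become false. So in the first conflict of a reasonable run within $\{A'\}$, the trail is one propagated literal, and the unit clauses $A'$ and $\neg A'$ are instances of input clauses. Conversely, two such instances give a refutation. Their existence can be tested by matching. ∎

The termination theorem [3, Theorem 14] requires that five rules, among them Instantiate and InstanceDel, are applied finitely often. One might hope to bound $\Theta$ instead and to exclude only useless repetitions. Corollary 11 rules this out. Every terminating algorithm misses some refutations that exist within $\{A,B\}$.

## 4. Lower Bounds for Restricted Runs

The runs above learn the same ground clause many times, with different non-ground clauses behind it. We consider two restrictions that prevent this. Call a run *conservative* if

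- it is reasonable and never applies InstanceDel, or
- it is first-order aware and applies ClauseDel only to clauses that are subsumed by a remaining clause.

**Lemma 12 (Number of Learned Clauses).** A reasonable run with $m$ atoms and $q$ applications of InstanceDel has fewer than $3^m+q$ backtrack steps. A conservative run with $m$ atoms has fewer than $3^m$.

*Proof.* A learned ground clause is non-empty and false on a trail, so there are $3^m-1$ candidates. When a reasonable run learns $D\cdot\tau$, some trail prefix falsifies $D\tau$ but no instance in $G$ [3, Lemma 10]. Hence a ground clause can only be learned again after an application of InstanceDel has removed it. This gives the first claim, and the second for runs without InstanceDel.

In a first-order aware run, some prefix falsifies $D\tau$ but no ground instance of the current clause set [3, proof of Theorem 18]. If only subsumed clauses are deleted, then every ground clause learned earlier contains such an instance. So it differs from $D\tau$. ∎

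Let $S_h(N)$ be the finite set of instances of $N$ in which the variables are replaced by ground $\Sigma$-terms of depth at most $h$. The *Herbrand depth* $h(N)$ is the least $h$ for which $S_h(N)$ is $\mathcal T$-unsatisfiable. The next lemma limits the depth that one conflict can contribute, however long its theory lemmas are.

**Lemma 13 (Depth).** Let $\mathcal T$ be any theory. If $N$ has a refutation with $\ell$ backtrack steps whose atoms contain only terms of depth at most $d$, then $h(N)\leq(\ell+1)d$.

*Proof.* Define $S_h$ like $S_h(N)$ for the input $N$, but allow auxiliary constants. Say that a clause $D$ has *cost* $e$ if $S_{h+e}\models_{\mathcal T}D\sigma$ for all $h$ and all groundings $\sigma$ by terms of depth at most $h$. Input clauses and theory lemmas have cost $0$, and a clause of cost $e$ also has every larger cost. Suppose that all current clauses have cost $e$ when a conflict analysis starts. We show that each of its conflict clauses $D$ has cost $e+d$.

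Let $C_0\cdot\sigma_0,\dots,C_n\cdot\sigma_n$ be the initial conflict closure and one copy of the reason for each Resolve step so far, all renamed apart. Let $\tau$ be the union of the $\sigma_i$, and let $\theta$ be the composition of the mgus used so far. By induction on the analysis, $D$ is a propositional consequence of $C_0\theta,\dots,C_n\theta$, and $\theta\tau=\tau$ by (1).

The atoms of each $C_i\tau$ are on the trail. So for each variable $x$ of $C_i$, the term $x\theta$ has an instance $x\tau$ of depth at most $d$, and thus has depth at most $d$ itself. Let $\sigma$ ground $D$ by terms of depth at most $h$, and extend it by mapping all other variables to a constant. Then $\theta\sigma$ grounds each $C_i$ by terms of depth at most $h+d$. Hence $S_{h+d+e}$ entails all $C_i\theta\sigma$ modulo $\mathcal T$, and therefore $D\sigma$.

The run has $\ell+1$ conflict analyses. So $\bot$ has cost $(\ell+1)d$, and $S_{(\ell+1)d}$ is $\mathcal T$-unsatisfiable. Auxiliary constants are uninterpreted, so this remains true when they are all replaced by a constant of $\Sigma$. ∎

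**Theorem 14 (Atoms versus Deletions).** Let $\mathcal T$ be any theory. Consider a reasonable refutation of $N$ with $q$ applications of InstanceDel and $m$ atoms, whose terms have depth at most $d$. Then $h(N)\leq d\,(3^m+q)$. If the refutation is conservative, then $h(N)\leq d\,3^m$.

*Proof.* Combine Lemmas 12 and 13. ∎

We can now show that Corollary 8 fails for restricted runs, even if $\mathcal A_N$ is replaced by any other set of computably bounded size.

**Theorem 15 (No Computable Bound modulo Equality).** Let $\mathcal T=\mathrm{EQ}$. There is a finite set $E$ of unit equations with the following property. For every computable function $\varphi$, there is an unsatisfiable set $N=E\cup\{t\not\approx t'\}$, with $t,t'$ ground, such that the atoms of a refutation of $N$ have more than $\varphi(\|N\|)$ symbols in total whenever

1. the refutation is conservative, or
2. all its theory lemmas are ground.

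In contrast, $N$ has an eager, theory-checked refutation whose atoms have $O(\|N\|)$ symbols in total.

*Proof.* Take a finitely presented semigroup with an undecidable word problem [10]. Read its generators as unary function symbols, and let $E$ contain $u(x)\approx v(x)$ for each defining relation $u=v$. For a constant $a$, the set $N=E\cup\{w(a)\not\approx w'(a)\}$ is unsatisfiable exactly if $w=w'$ holds in the semigroup. Ground satisfiability modulo $\mathrm{EQ}$ is decidable. Hence $h(N)$ has no computable bound in $\|N\|$ on the unsatisfiable sets of this form.

Consider a refutation whose atoms have $n$ symbols in total. It suffices to show that $h(N)\leq n3^n$ in both cases. The first case is Theorem 14.

In the second case, we claim that every clause of the run is in $E$, up to renaming, or is ground and entailed modulo $\mathrm{EQ}$ by the set $S_n$ from the proof of Lemma 13. This holds for the input and for the theory lemmas. Factorize does not apply to such clauses. In a Resolve step, at least one premise is ground, because the clauses in $E$ are positive units. If the other premise is in $E$, the unifier turns it into an instance whose atom is on the trail, and this instance belongs to $S_n$. So the resolvent is ground and entailed by $S_n$. Applying the claim to $\bot$ and replacing the auxiliary constants gives $h(N)\leq n$.

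The last statement is Corollary 8. ∎

In the free theory, the separation holds even if atoms of arbitrary size are allowed and only their number is counted.

**Theorem 16 (No Computable Bound in the Free Theory).** Let $\mathcal T$ be the free theory. For every computable function $\varphi$, there is a Horn clause set $N$ over $a,f,R$ that has an eager refutation with two atoms, while each of its conservative refutations has more than $\varphi(\|N\|)$ atoms.

*Proof.* Consider a conservative refutation with $m$ atoms. As noted in the proof of Corollary 11, theory lemmas take no part in conflict analysis.

Suppose that all input and learned clauses have at most $w\geq2$ literals when an analysis starts. Give a literal of the conflict clause the weight $w^i$ if its ground instance is the complement of the $i$-th trail literal. The total weight is initially at most $w^{m+1}$. Factorize decreases it. So does Resolve, which replaces a literal of weight $w^i$ by at most $w-1$ literals of weight at most $w^{i-1}$. Hence the analysis has at most $w^{m+1}$ inferences, and its result has at most $w^{m+1}$ literals.

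By Lemma 12, there are at most $3^m$ analyses. So $\bot$ has a derivation from $N$ by resolution and factoring with mgus whose length is bounded by a computable function of $m$ and $\|N\|$. Up to renaming, there are finitely many derivations of a given length, and they can be enumerated.

Suppose that every unsatisfiable set $H^\natural$ had a conservative refutation with at most $\varphi(\|H^\natural\|)$ atoms. Then satisfiability of the sets $H^\natural$ would be decidable, contradicting the reduction in Corollary 11. So some unsatisfiable $H^\natural$ has no such refutation. By Theorem 10, it has an eager refutation with two atoms. ∎

Several ingredients of our constructions have earlier origins. Flattening is due to Brand [2], and replacing functions by their graphs is standard in finite model finding [1]. Geometric resolution [7] is closest in spirit, since it learns flat non-ground lemmas from a failed ground model search. Its search, however, creates new domain elements as it proceeds. Mapping a proof onto a simpler ground proof is the idea behind Plaisted's abstractions [8]. In our setting, the image of every inference must in addition be a legal conflict over the same fixed atoms. Finally, SCL(FOL) also confines its trail to finitely many atoms, but its regular runs terminate for each such bound [4, Theorem 17], so completeness requires raising the bound. We are not aware of an earlier completeness result for conflict-driven first-order reasoning over ground atoms that are fixed in advance.

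## 5. Conclusion

Modulo a theory with equality, ICLF needs only a linear-size set of ground atoms that is known before the search begins, and over this set it polynomially simulates resolution with theory lemmas. Instance deletion and non-ground theory lemmas are both necessary for this. So is the freedom not to follow a first-order aware strategy, at least when only subsumed clauses are deleted. Giving up any of these leaves no computable bound on the size of the atoms.

These results concern the existence of runs and do not provide a search heuristic. The terms of a proof reappear as graphs in the learned clauses. The search for them moves into the choice of theory lemmas and of groundings for learned clauses. In Theorem 10, the ground solver sees the same two clauses in every conflict but the last, so it offers no guidance at all. An implementation that deletes instances therefore cannot control its search by bounding $\Theta$ alone.

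Two questions remain open. Our runs for equality check consistency before each decision, but they do not perform theory propagation exhaustively. We have not determined whether Theorem 7 survives that requirement. Nor have we determined whether first-order aware runs regain completeness over fixed atoms when they may delete clauses that are not subsumed.
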